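# Kinetic Maps beyond the Edge of Stability: The Elasticity Criterion from Plain Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A momentum method that shortens its step at high speed can oscillate at learning rates for which plain momentum diverges. Itin (2026) proved that, in a reduced model, such a *kinetic map* has a unique symmetric period-two orbit beyond the edge of stability (EoS), and that the orbit is linearly stable when the elasticity $\varepsilon^\ast$ of the map lies between 0 and 1. We give a simpler, self-contained proof of the full theorem. (i) The orbit is a trajectory of plain momentum at the edge step. (ii) A small deviation from it is a trajectory of plain momentum at $\varepsilon^\ast$ times the edge step. The elasticity criterion is therefore the stability condition of the minimum, evaluated at a different step. The orbit needs no stability calculation of its own, and the Jury criterion is not used. The same argument gives the symmetric orbits and their multipliers on a quadratic of any dimension.

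## 1 Introduction

The behaviour of the heavy ball on a quadratic has been understood since Polyak (1964): the iteration is linear, and it converges when the step is positive and below a threshold set by the curvature. Interest in the threshold itself grew when Cohen et al. (2021; 2022) found that full-batch training of neural networks tends to settle at it, a regime they called the *edge of stability*.

Some optimizers take a step that is a nonlinear function of the momentum. Examples are Hamiltonian descent (Maddison et al., 2018) and Velocity-Regularized Adam (Vaidhyanathan et al., 2026). Theorem 1 of Itin (2026) describes such methods above the threshold. Its proof analyses the minimum, solves for the period-two orbit, and then analyses the orbit, applying the Jury criterion to each of two Jacobians. We show that one elementary fact about plain momentum answers all three questions. Our contributions are:

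1. **A proof by reduction to plain momentum (Section 3).** The nonlinear iteration and its derivative are both plain momentum with a rescaled step. The scale factor is the secant slope of the kinetic map in the first case and its tangent slope in the second, and the elasticity is the ratio of the two. This proves the theorem under its original hypotheses (Theorem 1).
2. **Quadratics of any dimension (Section 4).** The reduction carries over to a map acting on the norm of a vector momentum, for every momentum coefficient (Proposition 4).

Section 5 compares the two proofs and states the limitations.

## 2 Background and kinetic maps

### 2.1 Related work

**The elasticity criterion.** The model and Theorem 1 are due to Itin (2026), whose proof is the only earlier one we know. We keep two of its observations: the derivative of the kinetic map is even, and on the orbit $A\phi'(z^\ast)=2\varepsilon^\ast$, in the notation below. There this identity simplifies a trace. Here it identifies the whole Jacobian with a step of plain momentum.

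**Period-two orbits.** Without momentum, Song & Yun (2023, Section 2.3) write the iteration with a state-dependent multiplier and obtain the orbit and an equivalent stability condition, under slightly stronger hypotheses. Ma et al. (2022) prove attraction from almost every start for a class of subquadratic losses, also without momentum. Regis (2026) treats two-cycles of the heavy ball on general losses by a variational method.

**Linear stability and equivalent gains.** The stability interval of plain momentum is classical (Polyak, 1964; Cohen et al., 2022), and we reprove it in Lemma 2. The substitution $\nu+b/\nu$ used there is standard, and a form of it also appears in Regis (2026). Replacing a nonlinearity by an amplitude-dependent gain is the idea of the describing function in control theory (Gelb & Vander Velde, 1968).

### 2.2 Kinetic maps

We follow the notation of Itin (2026). The *speed profile* $\phi:\mathbb R\to\mathbb R$ is an odd $C^1$ function, positive on $(0,\infty)$, with $\phi'(0)=1$. Its *step multiplier* and *elasticity* are

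$$
g(z)=\frac{\phi(z)}{z},\quad g(0)=1,\qquad\qquad \varepsilon(z)=\frac{z\,\phi'(z)}{\phi(z)}=\frac{\phi'(z)}{g(z)}. \tag{1}
$$

Both $g$ and $\phi'$ are continuous and even. The remaining hypothesis is that $g$ is strictly decreasing on $[0,\infty)$, with limit $g_\infty\in[0,1)$.

## 3 Period-two orbits and local stability

**Reduced model.** Let $y$ be the gradient and $v$ the momentum along a direction of curvature $\lambda>0$. With learning rate $\eta>0$ and momentum coefficient $b\in[0,1)$, one step is the map $T(y,v)=(y',v')$,

$$
v'=b\,v+(1-b)\,y,\qquad y'=y-a\,\phi(v'),\qquad a=\eta\lambda. \tag{2}
$$

Put $\kappa=(1-b)/(1+b)$, $A=\kappa a$, $a_{\rm EoS}=2/\kappa$ and $R=a/a_{\rm EoS}=A/2$.

A *symmetric period-two orbit* is a pair $\pm w$ with $w\ne0$ and $T(\pm w)=\mp w$. A fixed point or orbit is (strictly) *linearly stable* if its Jacobian over one period has spectral radius below one, and *unstable* if that radius exceeds one. We read $2/g_\infty$ as $\infty$ when $g_\infty=0$.

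**Theorem 1** (Itin, 2026).

*(i) The minimum $(0,0)$ is linearly stable exactly when $A<2$, that is, $a<a_{\rm EoS}$.*

*(ii) If $2<A<2/g_\infty$, then $T$ has a unique symmetric period-two orbit. It satisfies $v'=\pm z^\ast$ and $|y|=z^\ast/\kappa$, where $z^\ast>0$ solves $g(z^\ast)=2/A$.*

*(iii) Let $\varepsilon^\ast=\varepsilon(z^\ast)$. The two points of the orbit have the same one-step Jacobian $J$, with characteristic polynomial $\nu^2-(1+b)(1-2\varepsilon^\ast)\nu+b$, and the two-step Jacobian is $J^2$. The orbit is strictly linearly stable for $0<\varepsilon^\ast<1$ and unstable for $\varepsilon^\ast<0$. For $\varepsilon^\ast=0$ it is nonhyperbolic, and $1$ is an eigenvalue of $J^2$.*

**Plain momentum.** For any real $s$, let $M_s$ be plain momentum at $s$ times the edge step, that is, the linear map

$$
v'=b\,v+(1-b)\,y,\qquad y'=y-s\,a_{\rm EoS}\,v'. \tag{3}
$$

The two successive updates have determinants $b$ and $1$, and the diagonal entries of $M_s$ are $1-2(1+b)s$ and $b$. Its characteristic polynomial is therefore

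$$
\nu^2-(1+b)(1-2s)\,\nu+b. \tag{4}
$$

**Lemma 2** (Plain momentum). *$M_s$ has the eigenvalue $1$ exactly when $s=0$, and the eigenvalue $-1$ exactly when $s=1$. Its spectral radius is below one for $0<s<1$ and above one for $s\notin[0,1]$.*

*Proof.* A non-real eigenvalue has $|\nu|^2=b<1$. So the eigenvalues with $|\nu|\ge1$ are the real solutions, in that range, of

$$
\frac{\nu+b/\nu}{1+b}=1-2s .
$$

The left side is odd in $\nu$ and increases strictly from $1$ to $\infty$ on $[1,\infty)$. Hence $\nu=\pm1$ is a solution exactly when $1-2s=\pm1$, and a solution with $|\nu|>1$ exists exactly when $|1-2s|>1$. ∎

*Proof of Theorem 1.* Compare (2) with (3). Since $\phi(v')=g(v')\,v'$ and $v'$ is linear in $w=(y,v)$,

$$
T(w)=M_{R\,g(v')}\,w,\qquad\qquad DT(w)=M_{R\,\phi'(v')}. \tag{5}
$$

(i) We have $DT(0)=M_R$ with $R>0$. By Lemma 2 its spectral radius is below one exactly when $R<1$.

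(ii) By (5) and Lemma 2, a point $w\neq0$ satisfies $T(w)=-w$ exactly when $R\,g(v')=1$ and $M_1w=-w$. This eigenspace of $M_1$ is nonzero, so it is the whole line $v'=-v$, on which $w=(v'/\kappa,\,-v')$. As $g_\infty<1/R<1$, the equation $g(v')=1/R$ has exactly two solutions $v'=\pm z^\ast$. They give the two points of one orbit.

(iii) At both points, $R\,\phi'(\pm z^\ast)=\phi'(z^\ast)/g(z^\ast)=\varepsilon^\ast$. By (5),

$$
J=M_{\varepsilon^\ast}, \tag{6}
$$

and the two-step Jacobian is $J^2$ by the chain rule. The remaining claims are (4) and Lemma 2 at $s=\varepsilon^\ast$. ∎

**Remark 3** (Elasticity as a sharpness ratio). By (6), every linear property of the minimum at sharpness ratio $R$ holds for the orbit with $R$ replaced by $\varepsilon^\ast$. For example, at $b=0.9$ Itin (2026) finds complex eigenvalues at the minimum for $0.0007<R<0.9993$ (Section 4 there), and at the orbit for $0.0007<\varepsilon^\ast<0.9993$ (Appendix A there). The intervals coincide because the matrices do. Lemma 2 also covers the one case that Theorem 1 leaves out. Since $g$ decreases, $\varepsilon^\ast\le1$, and at $\varepsilon^\ast=1$ the matrix $J^2$ again has the eigenvalue $1$.

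## 4 Quadratics of any dimension

Let the Hessian $H$ be symmetric and positive definite, and let the map act on the Euclidean norm of the full momentum. For $y,v\in\mathbb R^n$ the iteration is

$$
v'=b\,v+(1-b)\,y,\qquad y'=y-\eta\,g(\|v'\|)\,Hv'. \tag{7}
$$

**Proposition 4** (Symmetric orbits of a global map).

*(i) The symmetric period-two orbits of (7) are exactly the pairs $\pm(zu/\kappa,\,-zu)$, where $u$ is a unit vector with $Hu=\lambda u$ and $z>0$ solves $\eta\lambda\,g(z)=a_{\rm EoS}$.*

*(ii) Let $\lambda_2,\dots,\lambda_n$ be the eigenvalues of $H$ on $u^\perp$. In a corresponding orthonormal eigenbasis that starts with $u$, the Jacobian at both points of the orbit is*

$$
M_{\varepsilon(z)}\oplus M_{\lambda_2/\lambda}\oplus\dots\oplus M_{\lambda_n/\lambda}.
$$

*The orbit is strictly linearly stable if and only if $0<\varepsilon(z)<1$ and $\lambda$ is the largest eigenvalue of $H$ and is simple.*

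The proof applies (5) in each eigen-direction and is given in Appendix A. For $b=0$ the transverse blocks give the factors $1-2\lambda_j/\lambda_{\max}$ of Itin (2026, Proposition 5), which is stated without momentum. If the top eigenvalue has multiplicity $k>1$, the orbits in its eigenspace form a continuous family, and each has at least $k-1$ unit multipliers.

## 5 Discussion and conclusions

### 5.1 Comparison with the original proof

| Claim | Itin (2026) | This proof |
|---|---|---|
| Stability of the minimum | Jacobian at the minimum; Jury criterion | Lemma 2 at $s=R$ |
| Existence and uniqueness of the orbit | direct solution of $T(w)=-w$ | Lemma 2 at $s=R\,g(v')$ |
| Stability of the orbit | second Jacobian, its trace and determinant; Jury criterion again | Lemma 2 at $s=\varepsilon^\ast$ |
| The case $\varepsilon^\ast=0$ | separate evaluation of the eigenvalues | included in the previous row |

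The original proof is already short, and the two treatments of (ii) take similar effort. The saving lies in the stability analysis. We compute one characteristic polynomial, for a map that does not involve $\phi$, and we quote no stability test. Stability, the boundary cases and strict instability all follow from the monotonicity of $\nu+b/\nu$.

### 5.2 Limitations

Like the original theorem, our results concern linear stability. They do not decide nonlinear stability at $\varepsilon^\ast\in\{0,1\}$, exclude asymmetric cycles, or show that a given trajectory reaches the orbit. We do not address the findings of Itin (2026) on basins of attraction, delayed instability or neural networks.

### 5.3 Conclusions

On the symmetric orbit, the secant slope of a kinetic map holds the step at the edge. Perturbations respond to the tangent slope, which is $\varepsilon^\ast$ times as large. The condition $0<\varepsilon^\ast<1$ thus says that the step seen by a perturbation is positive and below the edge. This also explains why the criterion does not involve the momentum coefficient: that dependence is already contained in the edge step.

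## A Proof for Section 4

**Proposition 4(i).** Take an orthonormal eigenbasis of $H$, and put $R_j=\eta\lambda_j/a_{\rm EoS}$ and $z=\|v'\|$. The map (7) multiplies the $j$-th coordinate pair $(y_j,v_j)$ by $M_{R_jg(z)}$. As in the proof of Theorem 1(ii), a nonzero pair is sent to its negative exactly when $R_jg(z)=1$ and $(y_j,v_j)=(v_j'/\kappa,-v_j')$. On a symmetric orbit, all nonzero pairs therefore belong to the single eigenvalue $\lambda=a_{\rm EoS}/(\eta g(z))$. Moreover $z>0$, and $u=v'/z$ gives the stated form. Conversely, at the points $\pm(zu/\kappa,-zu)$ we have $v'=\pm zu$, so both conditions hold for every nonzero pair.

**Proposition 4(ii).** Choose the eigenbasis with first vector $u$. At $q=\pm zu$, the derivative of $q\mapsto g(\|q\|)\,q$ is $g(z)I+zg'(z)\,uu^\top$. It acts as $\phi'(z)$ on $u$ and as $g(z)$ on $u^\perp$. The Jacobian of (7) is thus block diagonal, with first block $M_{R_1\phi'(z)}$ and further blocks $M_{R_jg(z)}$. Since $R_1g(z)=1$, these parameters equal $\varepsilon(z)$ and $\lambda_j/\lambda$. By Lemma 2 the spectral radius is below one exactly when all of them lie in $(0,1)$. ∎
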